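\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sup}{\mathsf{Sup}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\LimSupAvg}{\mathsf{LimSupAvg}}
\newcommand{\LimInfAvg}{\mathsf{LimInfAvg}}
\newcommand{\seq}{\mathsf{seq}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\Few}{\mathsf{Few}}
\newcommand{\Many}{\mathsf{Many}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\dist}{dist}
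\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Rep}{Rep}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\conv}{conv}

\title[Two Aggregators Suffice]{Two Aggregators Suffice: An Approximate Collapse of Alternation for Limit-Average Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \emph{quantitative language automaton} applies two aggregators to the values of runs, one over the runs of a word and one over the words of a language.
We study what longer alternations add in the limit-average setting.
An \emph{expression} is built from limit averages and $\omega$-regular predicates on tuples of traces, using linear combinations, maxima, minima, and arbitrarily nested suprema and infima over traces.
We prove that for every expression and every $\eps>0$ one can construct an expression $\sup_z\inf_y\theta$, with $\theta$ free of aggregators, that differs from it by at most $\eps$ on every input.
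This is an approximate analogue of B\"uchi's collapse of monadic second-order logic.
The number two is optimal: some expression stays at a fixed distance from all combinations of expressions with one aggregator.
The collapse also holds for averages on finite words, where the error cannot be removed unless the polynomial hierarchy collapses.
As a consequence, every fixed expression can be evaluated on finite traces, up to any fixed additive error, in one pass, linear time, and polylogarithmic memory.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantitative automata measure how well an execution behaves.
A limit-average word automaton~\cite{CDH10a} gives each run the long-run average of its weights, and takes the supremum or infimum over the runs of a word.
Henzinger, Kebis, Mazzocchi, and Sara\c{c}~\cite{HKMS25} added a further aggregator, over the words of a language, and called the result a quantitative language automaton (QLA).
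They proposed the study of more general alternations of aggregators as future work.

Such alternations arise as soon as a specification relates several traces.
Suppose that $\A$ measures the average cost of serving an input $w$ with a schedule $x_3$, under a fault pattern $x_2$, with repairs $x_1$.
The cost of the best schedule under the worst faults is
\[
\Phi(w)=\inf_{x_3}\ \sup_{x_2}\ \inf_{x_1}\ \A(w,x_3,x_2,x_1).
\]
For boolean specifications, B\"uchi's complementation theorem~\cite{Buc62} reduces any such prefix to one existential quantifier.
For limit averages, the first step of that argument fails, since nondeterministic limit-average automata are not closed under complement~\cite{CDH10b}.
Mean-payoff automaton expressions~\cite{CDEHR10} are closed under the pointwise operations, but they do not subsume nondeterministic automata.

We show that a collapse does hold once an arbitrarily small error is allowed.
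The number of aggregators needed is exactly two, which is the number that QLAs have.

\subsection*{Contribution and Overview}
Section~\ref{sec:framework} defines expressions with arbitrarily many aggregators $\sup$ and $\inf$, each ranging over an $\omega$-regular set of traces.
An expression without aggregators is \emph{basic}.
We prove the following.
\begin{enumerate}[(1)]
\item For every expression $\Phi$ and rational $\eps>0$, one can construct a basic $\theta$ such that
\[
\Bigl|\Phi(w)-\sup_z\inf_y\theta(w,z,y)\Bigr|\le\eps\qquad\text{for all }w
\]
(Theorem~\ref{thm:main}).
If $z$ is supplied with a geometric clock, the inner part can be a single universal $\LimInfAvg$ automaton, and the normal form is an ordinary QLA (Theorem~\ref{thm:clocked}).
\item One aggregator does not suffice, even approximately, and even when several expressions with one aggregator are combined (Theorem~\ref{thm:one}).
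\item The collapse holds on finite words too (Theorem~\ref{thm:finite}).
For fixed $\Phi$ and $\eps$, it yields approximate evaluation in linear time and polylogarithmic memory (Corollary~\ref{cor:stream}).
In contrast, exact evaluation of a fixed expression can be hard for any given level of the polynomial hierarchy (Proposition~\ref{prop:exact}).
\end{enumerate}
The error is uniform in $w$, so an outermost aggregator over an arbitrary language can be added to both sides.
We make no claim about several alternating aggregators over one unknown language.
We also do not treat discounted sums, or the expectation and limit aggregators over words and runs of~\cite{HKMS25}.

The proof shows that every finite word has a parse tree of bounded depth that certifies its value.
The trace $z$ writes down the tree, and $y$ challenges the proportions claimed at its nodes.
There are three technical difficulties.

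First, a word can have structure at unboundedly many scales, and nested aggregators can inspect any of them.
We prove a regularity lemma for superadditive statistics of words, which shows that boundedly many rounds of cutting resolve almost all of a word (Lemma~\ref{lem:regularity}).

Second, the number of rounds needed for precision $\delta$ is far larger than $1/\delta$, so the errors of the rounds cannot be added up.
We give a way of gluing estimates in which the error $\delta$ is paid only once (Lemma~\ref{lem:glue}).

Third, to pass an aggregator we must certify that certain parse trees do \emph{not} exist.
We express the best possible parse through superadditive statistics, and then apply the two lemmas above (Section~\ref{sec:types}).
Section~\ref{sec:collapse} derives the collapse, and Section~\ref{sec:one} shows that it is optimal.

\subsection*{Related Work}
The closest work is by Colcombet and Daviaud~\cite{CD16}, who compare two distance automata approximately on finite words; see also~\cite{DGM17}.
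They approximate products of tropical matrices normalized by length, using Simon's factorization forests~\cite{Sim90}.
Our treatment of the finite-state part of a specification (Lemma~\ref{lem:simon}) follows their strategy.
Their problem, like the non-alternating games of Meyerovitch and Young~\cite{MY25}, has two levels of optimization.
Boker and Henzinger~\cite{BH12} study which quantitative automata can be determinized approximately.

Dreier, Ganian, and Hamm~\cite{DGH23} approximately evaluate monadic second-order queries with size comparisons on graphs of bounded width.
Their error is multiplicative, and they allow comparisons only in the first two quantifier blocks.
We treat only words and additive error, but allow any alternation.
The rounding along a balanced tree in Corollary~\ref{cor:stream} is a known device, which they also use.

Lemma~\ref{lem:regularity} is an energy-increment argument.
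Such an argument for letter frequencies in words appears in~\cite{APP13}.
To our knowledge, no exact or approximate collapse of alternation was known for limit-average automata.

\section{Definitional Framework}\label{sec:framework}

We write $\|\cdot\|$ for the maximum norm and $x^+=\max(x,0)$.
Intervals are closed and may be single points, and $J^\circ$ is the interior of $J$.
A \emph{partition} of an interval is a finite sequence of consecutive intervals whose union it is.
A \emph{net} is a finite set of rational vectors that is dense up to a given accuracy; for probability vectors, accuracy refers to $\|\cdot\|_1$.

\subsection{Expressions}
Each trace variable ranges over the infinite words on its own finite alphabet.
We read a tuple of traces as a word over the product alphabet.
An \emph{atom} is either a \emph{predicate} $[R]$, the indicator of an $\omega$-regular relation $R$, or an \emph{average} $\LimSupAvg(\gamma)$.
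Here $\gamma$ gives each letter of the product alphabet a rational weight, and the value on $a_0a_1\cdots$ is $\limsup_n\frac1n\sum_{i<n}\gamma(a_i)$.
\emph{Expressions} are built from atoms by rational linear combinations, $\max$, $\min$, and the aggregators $\sup_x$ and $\inf_x$.

Expressions are bounded, so an aggregator can be restricted by an $\omega$-regular relation $R$.
Indeed, when the range is nonempty, $\sup_{x:R}\Phi=\sup_x(\Phi+C[R]-C)$ for a large constant $C$.
Also, $\LimInfAvg(\gamma)=-\LimSupAvg(-\gamma)$.
A limit-average word automaton is \emph{nondeterministic} if it takes the supremum over its runs, and \emph{universal} if it takes the infimum.
Both kinds are thus expressions with one aggregator.
The QLA $(\Sup,\A)$ maps a nonempty language $L$ to $\sup_{w\in L}\A(w)$.

On \emph{finite words}, all traces have the same length $n\ge1$, predicates are regular, and averages are taken over the $n$ positions.

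After renaming variables, every expression can be put in prenex form.
We write $\Phi=\Phi_k$, where $\Phi_0$ is basic and $\Phi_{l+1}$ is $\sup_{x_{l+1}}\Phi_l$ or $\inf_{x_{l+1}}\Phi_l$.
By rescaling, we assume that the weights of the $q$ averages in $\Phi_0$ lie in $[0,1]$.

\subsection{Types}
A \emph{cone} is a set with a length $|x|\ge0$, an action $x\mapsto cx$ of the scalars $c\ge0$ with $|cx|=c|x|$, and a metric $d$ that may take the value $\infty$.
We require $c\mapsto cx$ to be Lipschitz for each $x$.
A map is \emph{homogeneous} if it commutes with scaling.

Fix $\Phi$.
There is a morphism $\sigma$ onto a finite semigroup $S$ such that the predicates of $\Phi_0$ on a word $u_0u_1\cdots$ depend only on the sequence $\sigma(u_0),\sigma(u_1),\dots$~\cite{Buc62}.
On finite words, we take a morphism that recognizes the predicates.

Let $T_0$ consist of the triples $(s,\ell,x)$ with $s\in S$, length $\ell\ge0$, and $x\in[0,\ell]^q$.
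The product multiplies first components and adds the others, and scaling acts on $\ell$ and $x$.
The distance is $\max(|\ell-\ell'|,\|x-x'\|)$ if $s=s'$, and $\infty$ otherwise.
Let $T_{l+1}$ consist of the nonempty finite subsets of $T_l$ whose elements have a common length.
It has the elementwise product and scaling, and the Hausdorff distance.
Elements of the cones $T_l$ are \emph{types}.
By induction on $l$, we have $c(st)=(cs)(ct)$ and
\begin{equation}\label{eq:types}
d(st,s't')\le d(s,s')+d(t,t'),\qquad d(ct,c't)\le|c-c'|\,|t|.
\end{equation}
The \emph{skeleton} of $t$ is $0t$.
The skeletons in $T_l$ form a finite semigroup, and $t\mapsto0t$ is a morphism.
Types with different skeletons are at infinite distance, and types with the same skeleton satisfy $d(t,t')\le|t|+|t'|$.

For a finite word $u$ over the free variables of $\Phi_l$, we define $\tau_l(u)\in T_l$.
The triple $\tau_0(u)$ consists of $\sigma(u)$, the length of $u$, and its $q$ total weights.
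Further, $\tau_{l+1}(u)=\{\tau_l(u,x):|x|=|u|\}$.
Each $\tau_l$ is a morphism.

\subsection{Templates and Descriptions}
A \emph{timed word} is a nonempty sequence $u=(b_1,\ell_1)\cdots(b_m,\ell_m)$ of letters from a finite alphabet, with real lengths $\ell_i\ge0$.
We put $|u|=\sum_i\ell_i$.
In an ordinary word, all letters have length $1$.
We lay $u$ out on $[0,|u|]$ and identify its letters and factors with their intervals.
Until Section~\ref{sec:collapse}, all words are timed.

A \emph{template} is a letter $b$, or has the form $\seq(E_1,\dots,E_n;\pi;L)$ or $\mix(E_1,\dots,E_n;\pi;L)$.
Here the $E_i$ are templates, $\pi$ is a rational probability vector, and the \emph{penalty} $L\ge0$ is rational.
We let $\cost_b(u)$ be $0$ if $u$ is a single letter $(b,\ell)$, and $\infty$ otherwise.
For the other two forms,
\begin{equation}\label{eq:cost}
\cost_E(u)=\min\ \sum_{j=1}^m\cost_{E_{\iota(j)}}(u_j)+L\sum_{i=1}^n\Bigl|\sum_{j:\iota(j)=i}|u_j|-\pi_i|u|\Bigr|.
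\end{equation}
The minimum is over factorizations $u=u_1\cdots u_m$ and labelings $\iota$.
For $\seq$, we require $m=n$ and $\iota(j)=j$.
For $\mix$, both $m$ and $\iota$ are arbitrary.
A choice of all the nested factorizations and labelings, with finite cost, is a \emph{parse}.

Templates can be substituted into templates.
Let $E$ be a template whose letters stand for templates $B$, and let $E'$ be obtained by putting these at the leaves.
Then
\begin{equation}\label{eq:subst}
\cost_{E'}(u)=\min\ \cost_E\bigl((B_1,|u_1|)\cdots(B_m,|u_m|)\bigr)+\sum_j\cost_{B_j}(u_j),
\end{equation}
where the minimum is over factorizations of $u$ and choices of the $B_j$.

\begin{defi}
Let $\B$ map each word $u$ to a finite, possibly empty, set of elements of length $|u|$ in a cone.
An \emph{$\eps$-description} of $\B$ is a finite family of templates $E$, with \emph{values} $x_E$ of length $1$, such that the following hold for every $u$.
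\begin{itemize}
\item[(S)] If $\cost_E(u)<\infty$, then some $x\in\B(u)$ has $d(x,|u|x_E)\le\eps|u|+\cost_E(u)$.
\item[(C)] For each $x\in\B(u)$, some $E$ has $d(x,|u|x_E)+\cost_E(u)\le\eps|u|$.
\end{itemize}
We call $\B$ \emph{describable} if it has an $\eps$-description for every $\eps>0$.
\end{defi}

\begin{rem}\label{rem:single}
For a single-valued map, suppose that (S) holds and that every word whose letters have positive length has a template of cost at most $\eps|u|$.
Costs are continuous in the lengths of the letters, so this bound extends to all words.
We then have a $3\eps$-description.
\end{rem}

Suppose that a cone has an associative product that adds lengths.
Elements $\alpha_b$ of length $1$, one for each letter of a finite alphabet, define a \emph{valuation}
\[
\alpha\bigl((b_1,\ell_1)\cdots(b_m,\ell_m)\bigr)=(\ell_1\alpha_{b_1})\cdots(\ell_m\alpha_{b_m}).
\]
For example, $\tau_k$ is the restriction of a valuation to ordinary words.
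Our goal is to show that all valuations into types are describable.
We start with the closure properties of descriptions.

\begin{lem}\label{lem:closure}
Let $\B,\B_1,\dots,\B_n$ be describable.
\begin{enumerate}[(i)]
\item The union $\B_1\cup\B_2$ is describable.
So is a map that sends $(b,\ell)$ to $\{\ell x\}$, for a fixed $b$ and $x$, and all other words to $\emptyset$.
\item If $F$ is Lipschitz and homogeneous, and adds lengths, then
\[
u\mapsto\{F(x_1,\dots,x_n):u=u_1\cdots u_n,\ x_i\in\B_i(u_i)\}
\]
is describable.
\item Suppose that $d(x_1\cdots x_m,x'_1\cdots x'_m)\le\Lambda\sum_id(x_i,x_i')$ for all $m$, and that every valuation into the cone of $\B$ is describable.
Then so is
\[
\B^+(u)=\{x_1\cdots x_m:m\ge1,\ u=u_1\cdots u_m,\ x_i\in\B(u_i)\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Item (i) is immediate.
In (ii), let $\Lambda$ be a Lipschitz constant of $F$ for the sum of the distances.
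In both (ii) and (iii), take $(\eps/\Lambda)$-descriptions of the given maps and multiply all their penalties by $\Lambda$.
Then (S) and (C) hold with accuracy $\eps$ for the metric $\Lambda d$.

For (ii), choose a template $E_i$ with value $x_i$ from each description.
Let $L$ be so large that, for all $\ell_i,\ell_i'\ge0$,
\[
d\bigl(F(\ell_1x_1,\dots,\ell_nx_n),F(\ell'_1x_1,\dots,\ell'_nx_n)\bigr)\le L\sum_i|\ell_i-\ell'_i|.
\]
For each $\pi$ in an $(\eps/L)$-net, take $\seq(E_1,\dots,E_n;\pi;L)$ with value $F(\pi_1x_1,\dots,\pi_nx_n)$.
By the triangle inequality, all these templates form a $3\eps$-description.

For (iii), view the templates $B$ that describe $\B$ as letters.
Take an $\eps$-description of the valuation $B\mapsto x_B$ and substitute.
By \eqref{eq:subst}, this gives a $2\eps$-description of $\B^+$.
\end{proof}

\section{Describing Superadditive Statistics}\label{sec:profiles}

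In this section, we consider statistics of a word that are defined by repeated optimization over partitions.
We show that they are describable.
No automata are involved.

\subsection{Profiles and Towers}
A \emph{profile} $P$ of length $|P|=\ell$ maps the intervals $J\subseteq[0,\ell]$ to vectors in $\RR^r$.
Each coordinate $P_j$ vanishes on points, satisfies $P_j(J_1\cup J_2)\ge P_j(J_1)+P_j(J_2)$ for consecutive intervals, and satisfies
\[
0\le P_j(J)-P_j(J')\le|J|-|J'|\qquad\text{for }J'\subseteq J.
\]
For example, each $p\in[0,1]^r$ gives a \emph{linear} profile $J\mapsto p|J|$.
We extend $P$ to all intervals by $P(J)=P(J\cap[0,\ell])$, with $P(\emptyset)=0$, and put
\begin{gather*}
d(P,P')=\max\Bigl(\bigl||P|-|P'|\bigr|,\ \sup_J\|P(J)-P'(J)\|\Bigr),\\
(cP)(cJ)=cP(J),\qquad(P\oplus P')(J)=P(J)+P'(J-|P|).
\end{gather*}
We write $P|_J$ for the restriction to $J$, translated to start at $0$.
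Profiles are $1$-Lipschitz in each endpoint of the interval, which gives
\begin{equation}\label{eq:profiles}
\begin{gathered}
d(cP,c'P)\le3|c-c'|\,|P|,\qquad d(P|_J,P|_{J'})\le2(|J|-|J'|)\quad\text{for }J'\subseteq J,\\
d\Bigl(\bigoplus_iP_i,\bigoplus_iP_i'\Bigr)\le3\sum_id(P_i,P_i').
\end{gathered}
\end{equation}
For the last inequality, replace one summand at a time.

A \emph{functional} is a homogeneous Lipschitz map from profiles to reals.
By the first inequality in \eqref{eq:profiles}, it suffices to check the Lipschitz condition on profiles of length $1$.
The same holds for homogeneous maps from profiles to profiles that preserve length.
A functional is \emph{small} if it is nonnegative and $\frac18$-Lipschitz.
It then satisfies $\Psi(P)\le|P|/8$.

A \emph{tower} gives each word $u$ a profile $P^u$ of length $|u|$, as follows.
The first coordinates are the \emph{base coordinates}, one for each letter $b$ of the alphabet:
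\[
P^u_b(J)=\sum_a\bigl(|J\cap a|-|a|/2\bigr)^+,
\]
where $a$ ranges over the occurrences of $b$ in $u$.
Each further coordinate $j\le r$ is specified by a small functional $\Psi_j$ that depends only on the length and on the coordinates before $j$:
\[
P^u_j(J)=\sup\Bigl\{\sum_i\Psi_j(P^u|_{I_i}):I_1,\dots,I_m\text{ is a partition of }J\Bigr\}.
\]
This coordinate is nonnegative and superadditive.
For the Lipschitz bound, intersect a partition of $J$ with $J'$ and use \eqref{eq:profiles}.
So $P^u$ is a profile.
Its restriction to a factor $v$ is $P^v$, and we write $P(v)$ for its value on the whole of $v$.

We will record a profile together with a bound on its error.
The \emph{pairs} $(Q,\Delta)$ of a profile and a real $\Delta\ge0$ form a cone.
The length is $|Q|$, scaling is componentwise, and the distance is the sum of the two distances.
The product is $(Q,\Delta)\oplus(Q',\Delta')=(Q\oplus Q',\Delta+\Delta')$.
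A long sum of pairs depends very little on the order of its short summands, which gives the next lemma.

\begin{lem}\label{lem:sum}
Every valuation $\alpha$ into the cone of pairs is describable.
\end{lem}
\begin{proof}
For a pair $x$, let $\bar x$ be obtained by replacing its profile with the linear profile that has the same length and the same value on the whole interval.
For fixed $|v|$, the pair $\overline{\alpha(v)}$ depends linearly on the total lengths of the different letters in $v$.
So there is an $L$ with the following property.
For each rational probability vector $\pi$ on the alphabet $\{b_1,\dots,b_n\}$, the template $M_\pi=\mix(b_1,\dots,b_n;\pi;L)$ has a value $y_\pi$ with $d(\overline{\alpha(v)},|v|y_\pi)\le\cost_{M_\pi}(v)$.

Fix $N$.
Take the templates $\seq(E_1,\dots,E_m;\pi';L')$ with $m<2N$, in which each $E_i$ is either a letter $b$, with value $\alpha_b$, or some $M_\pi$.
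In the second case we require $\pi'_i\le2/N$.
The value of the template is $\bigoplus_i\pi'_ix_{E_i}$.

Consider a parse $u=u_1\cdots u_m$, and replace $\alpha(u_i)$ by $\overline{\alpha(u_i)}$ for all factors of the second kind at once.
An interval contains at most two factors only partly.
So $\alpha(u)$ moves by at most twice the largest length of a replaced factor.
This is at most $4|u|/N+2\sum_i\bigl||u_i|-\pi'_i|u|\bigr|$.
By \eqref{eq:profiles}, (S) holds with accuracy $4/N$ if $L'$ is large.

Given any word $u$, isolate a letter containing each of the points $i|u|/N$ with $0<i<N$.
The remaining factors have length at most $|u|/N$.
If $\pi$ and $\pi'$ range over sufficiently fine nets, this gives a parse of cost at most $|u|/N$.
Remark~\ref{rem:single} completes the proof.
\end{proof}

\subsection{A Regularity Lemma}
Fix a tower with $r$ coordinates.
An \emph{end interval} of a word or profile is an interval that contains one of its two endpoints.
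We want to cut a word only at points around which it looks homogeneous.
Where no such point exists, many factors deviate from the mean, and a concave potential drops.

Let $\varphi(p)=1+\sum_j(2p_j-p_j^2)$, which maps $[0,1]^r$ into $[1,r+1]$.
For a word $v$ with letters of positive length, let $W(v)=0$ if $v$ is a single letter, and $W(v)=|v|\,\varphi(P(v)/|v|)$ otherwise.
It is essential that the factor $\zeta$ below does not depend on $\kappa$.

\begin{lem}\label{lem:regularity}
Let $0<\delta<1$ and $0<\kappa<1/3$.
Put $K=\lceil6/\kappa\rceil+1$ and $\zeta=1-\delta^2/(240(r+1))$.
Let $u$ have at least two letters, all of positive length, and let $p=P(u)/|u|$.
Then there is a factorization $u=c_1\cdots c_m$, and a factorization of each $c_i$ into at most $K$ \emph{pieces}, such that the following hold.
\begin{enumerate}[(i)]
\item If $1<i<m$, $J$ is an end interval of $c_i$, and $J'\subseteq J$, then $\bigl\|P^u(J')-p|J'|\bigr\|\le\delta|J|+\kappa|c_i|$.
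\item The sum of $W(v)$ over all pieces $v$ is at most $\zeta W(u)$.
\end{enumerate}
\end{lem}
\begin{proof}
For a factor $v$, let $\gap(v)=|v|$ if $v$ is a single letter, and $\gap(v)=\bigl\|P(v)-p|v|\bigr\|$ otherwise.
Call $v$ \emph{rough} if it has a factor $v'$ with $\gap(v')>\delta|v|/4$, and call such a $v'$ a \emph{witness}.
Every single letter is rough.

For a boundary $x$ between two letters, let $\rad(x)$ be the largest length of a rough factor that contains $x$.
Start with $X=\{0,|u|\}$.
Go through the boundaries in order of nondecreasing radius, and add $x$ to $X$ if $\rad(x)\le\kappa\dist(x,X)$.
The final set $X$ cuts $u$ into $c_1\cdots c_m$.
By the order of processing, a boundary $x$ that is an endpoint of $c_i$ has $\rad(x)\le\kappa|c_i|$.
Every rejected boundary $y$ has $\rad(y)>\kappa\dist(y,X)$.

(i) We may assume $|J|>0$.
Let $v$ be the shortest factor that contains $J$.
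If $v$ is rough, then $|J'|\le|v|\le\kappa|c_i|$, and the claim is trivial.
Otherwise, the letters of $v$ have length at most $\delta|v|/4$, so $|v|\le2|J|$.
Moving the endpoints of $J'$ to the nearest endpoints of letters changes $P^u(J')-p|J'|$ by at most $\delta|v|/4$.
The result has norm at most $\delta|v|/4$, because $v$ is not rough.
The total is at most $\delta|J|$.

(ii) Fix $c=c_i$.
Let $\mathcal F$ be the set of rough factors that are longer than $\kappa|c|/3$ and meet the middle third of $c$.
They all lie inside $c$, because a rough factor that crosses an endpoint of $c$ has length at most $\kappa|c|<|c|/3$.

Every point $y$ of the middle third is within distance $|v|$ of some $v\in\mathcal F$.
Indeed, let $a$ be a letter that contains $y$.
If $|a|>\kappa|c|/3$, then $a\in\mathcal F$.
Otherwise, $a$ has an endpoint in the middle third.
That endpoint was rejected, so it lies in a member of $\mathcal F$.

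Choose non-overlapping members of $\mathcal F$ greedily, longest first.
Every point of the middle third is then within $2|v|$ of a chosen $v$.
So the chosen factors have total length at least $|c|/15$, and there are fewer than $3/\kappa$ of them.
Cut $c$ at the endpoints of one witness $v'$ of each chosen $v$.
This gives at most $K$ pieces, and $\gap(v')^2/|v'|\ge\delta^2|v|/16$.

We have $\varphi(p')=\varphi(p)+\nabla\varphi(p)\cdot(p'-p)-\|p'-p\|_2^2$ and $\varphi\ge1$.
Hence every factor $v$, whether or not it is a single letter, satisfies
\[
W(v)\le|v|\varphi(p)+\nabla\varphi(p)\cdot\bigl(P(v)-p|v|\bigr)-\gap(v)^2/|v|.
\]
Sum over all pieces of all the $c_i$.
The middle terms have a nonpositive sum, because $\nabla\varphi(p)\ge0$ and $P^u$ is superadditive.
The total is therefore at most $W(u)-\delta^2|u|/240\le\zeta W(u)$.
\end{proof}

\subsection{Gluing Estimates}
Fix rational $\delta,\eta\in(0,1)$.
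A profile $Q$ of length $|u|$ is an \emph{$M$-estimate} of $u$ if there is a measure $\nu$ on $[0,|u|]$, of mass at most $M$, such that
\[
\|Q(J)-P^u(J)\|\le\delta|J|+\nu(J^\circ)\qquad\text{for all }J.
\]
We now combine estimates of factors so that $M$ grows but $\delta$ stays fixed.

The sum $\oplus$ ignores intervals that cross a junction between factors.
When there are few junctions, we restore such intervals at a small fee.
For a profile $Q$, the \emph{repair} $\hat Q=\Rep(Q)$ has the same base coordinates as $Q$.
Its further coordinates are defined in order by
\[
\hat Q_j(J)=\sup\ \sum_i\max\bigl(Q_j(I_i),\ \Psi_j(\hat Q|_{I_i})-\eta|Q|\bigr),
\]
where the supremum is over the partitions of $J$.
As for towers, $\hat Q$ is a profile.
A part on which the second option is larger has length above $\eta|Q|$, and consecutive other parts can be merged.
So partitions into at most $2/\eta+1$ parts suffice.
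By induction on $j$, the homogeneous map $\Rep$ is therefore Lipschitz.

When there are many junctions, we ask the factors to look linear near their ends.
A crossing interval can then be split at the junctions with little loss.

\begin{lem}\label{lem:glue}
Let $u=u_1\cdots u_m$.
Let $Q_i$ be an $M_i$-estimate of $u_i$ with measure $\nu_i$, and let $Q=\bigoplus_iQ_i$.
\begin{enumerate}[(a)]
\item $\Rep(Q)$ is a $(\sum_iM_i+2m\eta|u|)$-estimate of $u$.
\item Suppose that each $Q_i$ is a repair.
Suppose also that $p\in[0,1]^r$ and $\rho_i\ge0$ satisfy
\[
\bigl\|Q_i(J')-p|J'|\bigr\|\le3\delta|J|+\nu_i(J^\circ)+\rho_i
\]
for all end intervals $J$ of $Q_i$ and all $J'\subseteq J$.
Then $Q$ is a $\sum_i(M_i+\rho_i+4\eta|u_i|)$-estimate of $u$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $P=P^u$.
Let $\hat Q=\Rep(Q)$ in (a), and $\hat Q=Q$ in (b).
Let $\nu$ be the sum of the translated measures $\nu_i$ and of the following point masses.
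In (a), put $2\eta|u|$ at each junction.
In (b), put $\rho_i/2+2\eta|u_i|$ at both endpoints of each $u_i$.
The function $\err(J)=\delta|J|+\nu(J^\circ)$ is monotone and superadditive.

Below, the index $j$ always denotes a coordinate.
We prove $|\hat Q_j-P_j|\le\err$ by induction on $j$.
The base coordinates of $P$ are additive across junctions, so the claim holds for them.
For a further coordinate, the induction hypothesis and the smallness of $\Psi_j$ give
\begin{equation}\label{eq:eighth}
\bigl|\Psi_j(\hat Q|_I)-\Psi_j(P|_I)\bigr|\le\err(I)/8\qquad\text{for all }I.
\end{equation}

Since $P_j$ is superadditive, $Q_j\le P_j+\err$.
By \eqref{eq:eighth}, also $\Psi_j(\hat Q|_I)\le P_j(I)+\err(I)$.
Summing over a partition gives $\hat Q_j\le P_j+\err$.

For the converse, since $\hat Q_j+\err$ is superadditive, it suffices to show that
\begin{equation}\label{eq:goal}
\Psi_j(P|_I)\le\hat Q_j(I)+\err(I)\qquad\text{for all }I.
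\end{equation}
If $I$ lies inside one $u_i$, then $\Psi_j(P|_I)\le P_j(I)\le Q_j(I)+\err(I)$, and we are done.
So assume that $I^\circ$ contains a junction.

In (a), we have $\Psi_j(\hat Q|_I)\le\hat Q_j(I)+\eta|u|$ and $\eta|u|\le\err(I)/2$.
With \eqref{eq:eighth}, this gives \eqref{eq:goal}.

In (b), consider the indices $i$ for which $I_i=I\cap u_i$ has positive length.
Each such $I_i$ is an end interval of $u_i$, and $u_i$ has an endpoint in $I^\circ$.
Put $f_i=3\delta|I_i|+\nu_i(I_i^\circ)+\rho_i$.
Then $Q|_{I_i}$ is within $f_i$ of the linear profile of slope $p$ and the same length, and $Q|_I$ is within $\sum_if_i$ of such a profile.
On linear profiles of slope $p$, the functional $\Psi_j$ is proportional to the length.
Using this, and then the fact that each summand of $Q$ is a repair, we get
\[
\Psi_j(Q|_I)\le\sum_i\Psi_j(Q|_{I_i})+\frac14\sum_if_i\le Q_j(I)+\sum_i\Bigl(\eta|u_i|+\frac{f_i}4\Bigr)\le Q_j(I)+\frac34\err(I).
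\]
With \eqref{eq:eighth}, this gives \eqref{eq:goal}.
\end{proof}

We now apply the two gluing operations a bounded number of times.
Their results are describable and always correct.
By the regularity lemma, some result is also accurate.

\begin{thm}\label{thm:tower}
For every tower, the map $u\mapsto P^u$ is describable.
\end{thm}
\begin{proof}
Let $\delta$ be given.
Let $\kappa$ and $\eta$ be parameters, to be chosen at the end, and let $K$ and $\zeta$ be as in Lemma~\ref{lem:regularity}.
Let $G$ be a $\delta$-net of $[0,1]^r$.
For $p\in G$, define the nonnegative functional
\[
\rho_p(Q)=\sup\Bigl\{\bigl\|Q(J')-p|J'|\bigr\|-3\delta|J|:J\text{ is an end interval},\ J'\subseteq J\Bigr\}.
\]
For a map $\B$ from words to sets of pairs, define
\begin{align*}
\Few(\B)(u)&=\Bigl\{\Bigl(\Rep\bigl(\textstyle\bigoplus_iQ_i\bigr),\ \sum_i\Delta_i+2K\eta|u|\Bigr):m\le K\Bigr\},\\
\Many(\B)(u)&=\Bigl\{\Bigl(\textstyle\bigoplus_iQ_i,\ \sum_i\bigl(\Delta_i+\rho_p(Q_i)+4\eta|u_i|\bigr)\Bigr):m\ge1,\ p\in G\Bigr\}.
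\end{align*}
Both sets range over the factorizations $u=u_1\cdots u_m$ and the pairs $(Q_i,\Delta_i)\in\B(u_i)$.
Let $\B_0(u)$ contain the pair formed by the zero profile of length $|u|$ and the number $|u|$.
If $u$ is a single letter, let it also contain $(P^u,0)$.
Put
\[
\CC_h=\Few(\B_h),\qquad\B_{h+1}=\B_0\cup\Few\bigl(\CC_h\cup\Many(\CC_h)\bigr).
\]
The first pair of $\B_0$ is described by a $\mix$ of all letters with penalty $0$.
So each $\B_h$ is describable, by Lemmas~\ref{lem:closure} and~\ref{lem:sum}.
Moreover, whenever $(Q,\Delta)\in\B_h(u)$, the profile $Q$ is a $\Delta$-estimate of $u$.
For the zero profile, take Lebesgue measure, and for the induction step use Lemma~\ref{lem:glue}.

Put $\xi=\kappa+(4K+4)\eta$ and $M_h(u)=\zeta^hW(u)+h\xi|u|$.

\smallskip\noindent\textbf{Claim.}
If the letters of $u$ have positive length, then there is a pair $(Q,\Delta)\in\B_h(u)$ such that $Q$ is an $M_h(u)$-estimate and $\Delta\le(h+1)M_h(u)$.

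\smallskip\noindent\emph{Proof of the claim.}
If $h=0$ or $u$ is a single letter, use $\B_0$.
To pass from $h$ to $h+1$, factor $u=c_1\cdots c_m$ by Lemma~\ref{lem:regularity}.
Apply the induction hypothesis to the pieces $v$ of $c_i$, and then apply $\Few$.
We obtain $(Q_i,\Delta_i)\in\CC_h(c_i)$ such that $Q_i$ is an $N_i$-estimate and $\Delta_i\le(h+1)N_i$, where
\[
N_i=\sum_vM_h(v)+2K\eta|c_i|.
\]
Choose $p\in G$ within $\delta$ of $P(u)/|u|$.
For $1<i<m$, the hypothesis of Lemma~\ref{lem:glue}(b) holds with $\rho_i=\kappa|c_i|$.
Indeed, the estimate, Lemma~\ref{lem:regularity}(i), and the choice of $p$ each contribute $\delta|J|$.
In particular, $\rho_p(Q_i)\le N_i+\kappa|c_i|$.
So, if $m\ge3$, then $\Many$ gives a pair $(Q',\Delta')$ for $c_2\cdots c_{m-1}$ such that $Q'$ is an $N'$-estimate and $\Delta'\le(h+2)N'$, where
\[
N'=\sum_{1<i<m}\bigl(N_i+(\kappa+4\eta)|c_i|\bigr).
\]
Finally, apply $\Few$ to the at most three remaining pairs.
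The resulting mass is at most $\sum_vM_h(v)+\xi|u|$, where $v$ ranges over all pieces.
By Lemma~\ref{lem:regularity}(ii), this is at most $M_{h+1}(u)$.
The claim follows.

\smallskip
Choose $h$ with $(h+1)(r+1)\zeta^h\le\delta/2$.
Then choose $\kappa$, and then $\eta$, so that $h(h+1)\xi\le\delta/2$.
The claim now provides a pair with $\Delta\le\delta|u|$.

Take a $\delta$-description of $\B_h$, with values $(Q_E,\Delta_E)$.
Keep a set of templates that includes all those with $\Delta_E\le2\delta$ and none with $\Delta_E>3\delta$.
By (C), every word with letters of positive length has a retained template of cost at most $\delta|u|$.
Every $(Q,\Delta)\in\B_h(u)$ satisfies $d(P^u,Q)\le\delta|u|+\Delta$.
So by (S), every retained template satisfies $d(P^u,|u|Q_E)\le5\delta|u|+\cost_E(u)$.
Remark~\ref{rem:single} completes the proof.
\end{proof}

\section{Describing Types}\label{sec:types}

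A letter of length $0$ can change a type, because it still has a skeleton.
We first consider valuations for which this does not happen.
A valuation $\alpha$ into $T_l$ is \emph{pure} if all the $\alpha_b$ have the same idempotent skeleton $e$, and $e\alpha_b=\alpha_b=\alpha_be$.
Our induction passes from all valuations into $T_l$ to the pure valuations into $T_{l+1}$, and from these to all valuations into $T_{l+1}$.

\subsection{Complementing Templates}
A parse certifies that a template has low cost.
We also need to certify that a word is far from matching a template.
For this we use a continuous relaxation of the cost.

For a word $u$ and an interval $J\subseteq[0,|u|]$, define $\near_E(J)$ by the recursion \eqref{eq:cost}, with two changes.
First, we take the infimum over partitions into arbitrary intervals.
Second, a leaf $b$ has the price
\[
\near_b(J)=2\min\Bigl(|J|,\ \min_a|J\mathbin\triangle a|\Bigr),
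\]
where $a$ ranges over the occurrences of $b$ in $u$ and $\triangle$ is the symmetric difference.
We write $\near_E(u)$ for the value on $[0,|u|]$.
Clearly $\near_E(u)\le\cost_E(u)$.

A real function $f$ of a word $u$ and an interval $J$ is \emph{tame} if, for every $\eps>0$, there are a tower and a functional $\Psi$ with $|f(J)-\Psi(P^u|_J)|\le\eps|J|$ for all $u$ and $J$.

\begin{lem}\label{lem:tame}
For every template $E$, the function $\near_E$ is tame.
\end{lem}
\begin{proof}
Finitely many towers can be merged by listing their coordinates one after another.
We use two closure properties of tame functions.

\emph{Bounded cuts.}
Let $f_1,\dots,f_m$ be tame and let $F$ be homogeneous and Lipschitz.
Consider the infimum of $F\bigl((f_i(J_l))_{i,l}\bigr)$ over the partitions $J_1,\dots,J_n$ of $J$ whose relative lengths lie in a fixed nonempty rational polytope.
It is tame, because restricting a profile to fixed relative positions is homogeneous and Lipschitz.
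The case $n=1$ covers $\max$, $\min$, and linear combinations.

\emph{Iteration.}
If $f$ is tame, then so is $f^*(J)=\inf\sum_lf(J_l)$, where the infimum is over all partitions of $J$.
Indeed, let a $\Lambda$-Lipschitz functional $\Psi$ approximate $f$ with accuracy $\eps$.
The functional $(\Lambda|P|-\Psi(P))/(16\Lambda)$ is small.
Add it to the tower as a coordinate $j$.
Then $\Lambda|J|-16\Lambda P^u_j(J)$ is within $\eps|J|$ of $f^*(J)$.

We now use induction on $E$.
For a leaf, $\near_b(J)=2|J|-4\max_a(|J\cap a|-|a|/2)^+$, where an empty maximum is $0$.
A cut of $J$ affects at most one term of $P^u_b(J)$, and a cut at the midpoint of $a$ removes the term of $a$.
So the maximum equals $P^u_b(J)-\min\bigl(P^u_b(J_1)+P^u_b(J_2)\bigr)$, over the partitions of $J$ into two parts.
Hence it is tame.
The case of $\seq$ is a bounded cut.

Let $E=\mix(E_1,\dots,E_n;\pi;L)$.
Write $\mathbf 1_i$ for the $i$th unit vector, and put
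\[
z_i(I)=\bigl(\near_{E_i}(I),\ L|I|(\mathbf 1_i-\pi)\bigr)\in\RR^{n+1}.
\]
Let $Z(J)$ be the set of the sums $\sum_lz_{\iota(l)}(J_l)$ over the labeled partitions of $J$.
Then $\near_E(J)=\inf\{\|z\|_1:z\in Z(J)\}$.
There is a constant $C$ with $\|z\|_1\le C|J|$ for all $z\in Z(J)$.

Fix $N$.
In a labeled partition, isolate a part containing each of the $N-1$ points that divide $J$ equally, and group the remaining consecutive parts.
This shows that $Z(J)$ is the union of the sets $Z_1+\dots+Z_m$ of the following form.
We have $m<2N$, the intervals $J_1,\dots,J_m$ partition $J$, and for each $l$,
\[
\text{either}\quad Z_l=\{z_i(J_l)\}\ \text{for some }i,\qquad\text{or}\quad Z_l=Z(J_l)\ \text{and}\ |J_l|\le|J|/N.
\]
The Shapley--Folkman lemma~\cite{Sta69} says that every point of $\sum_l\conv Z_l$ is a sum of points of the sets $\conv Z_l$, of which all but at most $n+1$ lie in $Z_l$.
So replacing each $Z_l$ by its convex hull changes the infimum of the norm by at most $2C(n+1)|J|/N$.
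By the minimax theorem, the infimum over the sum of the convex hulls equals
\[
\max_{s\in[-1,1]^{n+1}}\ \sum_l\ \inf_{z\in Z_l}s\cdot z.
\]
We may restrict $s$ to a net, with an error that is an arbitrarily small multiple of $|J|$.
Each summand is either $s\cdot z_i(J_l)$ or $(\min_is\cdot z_i)^*(J_l)$, and both are tame functions of $J_l$.
Thus $\near_E$ is approximated arbitrarily well by a finite minimum of bounded cuts.
\end{proof}

A type in $T_{l+1}$ is a set.
To determine it approximately, it suffices to know which templates for its elements nearly match the word, and which do not.

\begin{lem}\label{lem:complement}
If every valuation into $T_l$ is describable, then so is every pure valuation $\alpha$ into $T_{l+1}$.
\end{lem}
\begin{proof}
Let $e$ be the common skeleton, and let $0<\eps<1$.
As a set-valued map into $T_l$, the valuation $\alpha$ equals $\B^+$, where $\B((b,\ell))=\ell\alpha_b$ and $\B$ is empty on longer words.
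By Lemma~\ref{lem:closure}, it has an $\eps$-description with templates $E$ and values $t_E\in T_l$.
We first show that
\begin{equation}\label{eq:near}
\dist(|u|t_E,\alpha(u))\le\eps|u|+\near_E(u).
\end{equation}

Take a parse in the definition of $\near_E(u)$, with leaves $b_i$ on intervals $J_i$ and leaf prices $2f_i$.
Let $v=(b_1,|J_1|)\cdots(b_m,|J_m|)$.
Then $|v|=|u|$, and $\cost_E(v)$ is at most the amount paid at the inner nodes of the parse.
If $f_i<|J_i|$, then $f_i=|J_i\mathbin\triangle a|$ for an occurrence $a$ of $b_i$, more than half of which lies in $J_i$.
In this case, match the $i$th letter of $v$ with $a$.
The matching is injective and preserves order.

The lengths of the unmatched letters of $v$ and the length differences of the matched pairs add up to at most $\sum_if_i$.
Since $|u|=|v|$, the unmatched letters of $u$ also have total length at most $\sum_if_i$.
Setting the length of a letter to $0$ turns its value into $e$, which is neutral by purity.
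So \eqref{eq:types} gives $d(\alpha(u),\alpha(v))\le2\sum_if_i$.
Applying (S) to $v$ proves \eqref{eq:near}.

Now apply Lemma~\ref{lem:tame} to all the templates $E$, with a common tower.
Describe that tower by Theorem~\ref{thm:tower}, and multiply the penalties by a common Lipschitz constant of the functionals.
With sufficiently high accuracy in both steps, we get finitely many templates $H$ and rationals $n_{H,E}$ such that, for all $u$, $H$, and $E$,
\[
\bigl|\near_E(u)-n_{H,E}|u|\bigr|\le\eps|u|+\cost_H(u),\qquad\min_H\cost_H(u)\le\eps^2|u|.
\]
Put $A_H=\{t_E:n_{H,E}\le3\eps\}$.

Suppose that $|u|>0$ and $\cost_H(u)\le\eps|u|$.
By (C), each element of $\alpha(u)$ is within $\eps|u|$ of some $|u|t_E$ with $\near_E(u)\le\eps|u|$, and this $t_E$ lies in $A_H$.
Conversely, $n_{H,E}\le3\eps$ implies $\near_E(u)\le5\eps|u|$, and \eqref{eq:near} applies.
Hence $d(\alpha(u),|u|A_H)\le6\eps|u|$.
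In particular, $A_H$ is a type with skeleton $e$.

Discard every $H$ for which $A_H$ is not a type with skeleton $e$.
The remaining ones satisfy $d(\alpha(u),|u|A_H)\le2|u|$ for all $u$.
So, after their penalties are multiplied by $2/\eps$, they satisfy (S) with values $A_H$ and accuracy $6\eps$.
Every word of positive length still has a template of cost at most $2\eps|u|$.
Remark~\ref{rem:single} completes the proof.
\end{proof}

\subsection{Removing Purity}
We use Simon's theorem~\cite{Sim90}, which concerns a morphism into a finite semigroup.
It says that every word has a factorization tree whose height is at most nine times the size of the semigroup.
The leaves are letters, and each inner node either has two children or has children that all share one idempotent image.
At the nodes of the second kind, we create purity by shrinking a few short factors to length $0$.

\begin{lem}\label{lem:simon}
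If every pure valuation into $T_l$ is describable, then so is every valuation $\alpha$ into $T_l$.
\end{lem}
\begin{proof}
Suppose first that all the $\alpha_b$ have the same idempotent skeleton $e$.
Fix $N\ge1/\eps$.
A \emph{brick} is a template $B=\seq(b_1,\dots,b_n;\pi;1)$, where the $b_i$ are letters, $n\le2N+2$, and $\pi$ lies in a fixed $\eps$-net.
For $n\ge2$, we let the net include an $\eps$-net of the face $\pi_n=0$.
The value of $B$ is $x_B=(\pi_1\alpha_{b_1})\cdots(\pi_n\alpha_{b_n})$.
By \eqref{eq:types}, $d(\alpha(v),|v|x_B)\le\cost_B(v)$.
Call $B$ \emph{closed} if $\pi_n=0$, in which case $x_Be=x_B$.

Given $u$, divide it into groups of $N+1$ letters and a shorter remainder.
In each group, mark a shortest letter among the last $N$.
The marked letters have total length at most $\eps|u|$.
Cut $u$ after each marked letter.
A factor $v$ that ends in a marked letter $a$ has a closed brick of cost at most $2|a|+\eps|v|$.
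So $u$ is parsed by a sequence of bricks, all closed except possibly the last, with total cost at most $3\eps|u|$.

View bricks as letters, and restrict the valuation $B\mapsto x_B$ to such sequences.
For $m\ge3$ bricks, its value is
\[
(\ell_1x_{B_1})\cdot\prod_{1<i<m}\ell_i(ex_{B_i})\cdot(\ell_mx_{B_m}).
\]
The middle factor is a pure valuation on the closed bricks.
So the restricted map is describable by Lemma~\ref{lem:closure}(i) and (ii), which also cover $m\le2$.
Substitute the bricks into an $\eps$-description of this map.
By \eqref{eq:subst}, the result is a $7\eps$-description of $\alpha$.

Now let $\alpha$ be arbitrary.
The skeleton of $\alpha(u)$ is a morphism of the underlying untimed word.
Let $\B_{h,s}(u)=\{\alpha(u)\}$ if this skeleton is $s$ and $u$ has a factorization tree of height at most $h$.
Let $\B_{h,s}(u)$ be empty otherwise.
These maps are describable by induction on $h$.
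Leaves and binary nodes are covered by Lemma~\ref{lem:closure}(i) and (ii).
Nodes with idempotent $e$ give $\B_{h,e}^+$.
For these, apply Lemma~\ref{lem:closure}(iii) in the cone of types with skeleton $e$.
The values of a description of $\B_{h,e}$ lie in that cone by (S), and valuations into it were treated above.
By Simon's theorem, $\alpha$ is a finite union of maps $\B_{h,s}$.
\end{proof}

\begin{thm}\label{thm:types}
For every $l$, every valuation into $T_l$ is describable.
\end{thm}
\begin{proof}
A pure valuation into $T_0$ has a constant first component.
Its other components are linear in the total lengths of the different letters.
So it is described by $\mix$ templates, as in the first paragraph of the proof of Lemma~\ref{lem:sum}.
Now alternate Lemmas~\ref{lem:simon} and~\ref{lem:complement}.
\end{proof}

\begin{rem}\label{rem:effective}
For rational $\alpha_b$ and $\eps$, the description can be computed, and its values are rational types.
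All nets and Lipschitz constants above are explicit.
Every functional that we use, and the map $\Rep$, is built from values of the profile by arithmetic and by extrema over rational polytopes of cut positions.
So the profiles that occur as values can be evaluated to any precision.
This suffices for selecting templates in Theorem~\ref{thm:tower}, where there is slack, and for choosing the rationals $n_{H,E}$.
\end{rem}

\section{Collapsing Alternation}\label{sec:collapse}

We return to ordinary words.
Throughout this section, $\Lambda\ge1$ is an integer Lipschitz constant of $\Phi_0$ as a function of its vector of averages.
The link to automata is that an absolute value is a maximum over two signs.

\begin{lem}\label{lem:checker}
For a finite set of templates, parses can be written as annotations over a finite alphabet, so that the correctly annotated words form a regular language.
There is a nondeterministic automaton with rational weights, the \emph{checker}, whose maximal total weight on such a word is the cost of the parse.
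\end{lem}
\begin{proof}
Annotate each position with the template, with the branch of the template that leads to its leaf, and with the nodes of the parse that begin at this position.
Since the depth is bounded, correctness is a regular property.

When a node with parameters $\pi\in[0,1]^n$ and $L$ begins, the checker chooses $s\in\{-1,1\}^n$ and remembers it until the node ends.
At a position that lies in a child labeled $i$, the node contributes the weight $L(s_i-s\cdot\pi)$.
Let $x_i$ be the total length of its children labeled $i$, and let $\ell$ be its own length.
The node contributes $L\,s\cdot(x-\ell\pi)$ in total, and the maximum over $s$ is $L\|x-\ell\pi\|_1$.
\end{proof}

\subsection{Finite Words}
On a finite word, the outer aggregator proposes a template and a parse.
The inner aggregator subtracts the cost of that parse.

\begin{thm}\label{thm:finite}
Let $\Phi$ be an expression on finite words, and let $\eps>0$ be rational.
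One can construct a regular relation $R$ and an automaton $\A$, whose value is the minimal average weight of a run, such that
\[
\Bigl|\Phi(u)-\max_{z:(u,z)\in R}\A(u,z)\Bigr|\le\eps\qquad\text{for all nonempty }u.
\]
\end{thm}
\begin{proof}
A type $t\in T_k$ of length $1$ has a value $F(t)$.
To compute it, evaluate $\Phi_0$ on the triples, and take maxima or minima over the nested sets.
The function $F$ is $\Lambda$-Lipschitz, and $\Phi(u)=F(\tau_k(u)/|u|)$.
Take an $(\eps/\Lambda)$-description of $\tau_k$, with values $t_E$.
By (S) and (C), $\Phi(u)$ is within $\eps$ of
\[
\max_E\ \bigl(F(t_E)-\Lambda\cost_E(u)/|u|\bigr).
\]
Let $R$ consist of the correctly annotated words.
Let $\A$ be the checker, with each weight $x$ replaced by $F(t_E)-\Lambda x$ for the template $E$ named in the annotation.
\end{proof}

Rounding the types $\tau_k$ along a balanced tree would require a precision of about $\eps/\log n$, and hence tables whose size is an iterated exponential in $\log n$.
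The normal form replaces these tables by sets of matrices.

\begin{cor}\label{cor:stream}
Fix an expression $\Phi$ on finite words and $\eps>0$.
A deterministic algorithm reads a word $u$ of length $n$ once, from left to right, and returns $\Phi(u)$ up to an additive error $\eps$.
It uses $O(n)$ time and $(\log n)^{O(1)}$ bits of memory.
\end{cor}
\begin{proof}
It suffices to obtain an error $O(\eps)$.
Apply Theorem~\ref{thm:finite}, and take the product of $\A$ with a deterministic automaton for $R$.
An annotated factor has a min-plus matrix, which lists the minimal total weights between states.
Summarize a factor by the set of the matrices of all its annotations.
Summaries multiply elementwise, and errors in the finite entries add under products.
The summary of $u$ determines $\max_z\A(u,z)$.

Maintain summaries for the blocks given by the binary expansion of the current length, and merge blocks of equal length.
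When a block of length $2^i$ is formed, round its finite entries to multiples of $\eps2^i/(i+1)^2$.
Its accumulated error is at most $\eps2^i\sum_{j\ge1}j^{-2}\le2\eps2^i$.
Its summary has $(i+1)^{O(1)}$ matrices.
So the total time is $\sum_i(n/2^i)(i+1)^{O(1)}=O(n)$.
At the end, multiply the $O(\log n)$ remaining summaries, rounding to multiples of $\eps n/\lceil1+\log_2n\rceil$ after each product.
\end{proof}

Without the error, both statements fail under a standard assumption.

\begin{prop}\label{prop:exact}
For each level of the polynomial hierarchy, there is an expression $\Phi$ on finite words such that deciding $\Phi(u)>0$ is hard for that level.
If every expression on finite words equals some $\sup_z\inf_y\theta$ with $\theta$ basic, then the polynomial hierarchy collapses to $\mathrm{NP}$.
\end{prop}
\begin{proof}
Monadic second-order logic with addition defines exactly the languages of the linear-time hierarchy~\cite{MO97}.
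By padding, these include complete problems for all levels of the polynomial hierarchy.
Addition can be expressed by comparing cardinalities of sets, and positions can be treated as singleton sets.

In such a sentence, replace each comparison $|X|\le|Y|$ by $(|Y|-|X|+\frac12)/n$, and each other atom $R$ by $[R]-\frac12$.
Here $1/n$ is the average of a set that is restricted to be a singleton.
Replace $\vee,\wedge,\neg,\exists,\forall$ by $\max,\min,-,\sup,\inf$.
The resulting expression is positive if the sentence is true, and negative otherwise.

On the other hand, the condition $\sup_z\inf_y\theta>0$ is in $\mathrm{NP}$.
Once $z$ is guessed, the type of $(u,z)$ in $T_1$ has polynomially many elements and can be computed letter by letter.
\end{proof}

\subsection{Infinite Words}
We cut an infinite word into blocks whose lengths grow geometrically but slowly.
A limit average is then nearly determined by sliding windows of boundedly many blocks.
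B\"uchi's theorem therefore applies to the sequence of approximate block types.

A \emph{clock} is a sequence $0=n_0<n_1<\cdots$.
It cuts a word $w$ into \emph{blocks} $u_i$, which occupy the positions from $n_i$ to $n_{i+1}-1$.
Put $\lambda_i=1-n_i/n_{i+1}$.
The clock is \emph{$(\lambda,\beta)$-accurate} if $\limsup_i|\lambda_i-\lambda|\le\beta$.

\begin{thm}\label{thm:clocked}
Let $\Phi$ be an expression, and let $\eps>0$ be rational.
One can construct rationals $\lambda,\beta\in(0,1)$, an $\omega$-regular relation $R$ of pairs $(w,z)$ in which $z$ marks a clock, and a universal $\LimInfAvg$ automaton $\A$, such that the following hold.
\begin{enumerate}[(i)]
\item If $(w,z)\in R$ and the clock of $z$ is $(\lambda,\beta)$-accurate, then $\A(w,z)\le\Phi(w)+\eps$.
\item For every $w$ and every $(\lambda,\beta)$-accurate clock, some $z$ with that clock satisfies $(w,z)\in R$ and $\A(w,z)\ge\Phi(w)-\eps$.
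\end{enumerate}
In particular, fix one accurate clock.
For a nonempty language $L$, let $L^\sharp$ consist of the pairs $(w,z)\in R$ with $w\in L$ and that clock.
Then the QLA $(\Sup,\A)$ maps $L^\sharp$ to a value within $\eps$ of $\sup_{w\in L}\Phi(w)$.
\end{thm}
\begin{proof}
We assume $\eps<1/2$ and prove the statement with error $10\Lambda\eps$.
Take an $\eps$-description of $\tau_k$, with values $t_E$.
Let the integer $C\ge1$ bound the absolute weights of its checker.
Put $\lambda=\eps/C$ and $\beta=\eps\lambda$, and choose $N$ with $(1-\lambda)^N\le\eps$.

We give a value $V_l(\mathbf t)$ to each sequence $\mathbf t=t_0t_1\cdots$ of types of length $1$ in $T_l$.
For $l=0$, write $t_i=(s_i,1,x_i)$.
Evaluate $\Phi_0$ with the predicates determined by $s_0s_1\cdots$, and with the averages replaced by the coordinatewise limit
\[
\limsup_i\ \sum_{h<N}\lambda(1-\lambda)^hx_{i-h}.
\]
Let $V_{l+1}(\mathbf t)$ be the supremum or infimum, as in $\Phi_{l+1}$, of $V_l(\mathbf t')$ over all choices $t_i'\in t_i$.

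Only finitely many types occur among the $t_E$ and their iterated elements.
On sequences of these types, $V_0$ takes finitely many rational values, and its level sets are $\omega$-regular.
By closure under projection and complement~\cite{Buc62}, the same holds for $V_k$.

\smallskip\noindent\textbf{Claim.}
Let $w$ be an input of $\Phi_l$, cut into blocks $u_i$ by an accurate clock.
Suppose that $d(\tau_l(u_i),|u_i|t_i)\le f_i<\infty$ for all $i$, and put $\bar f=\limsup_i(f_0+\dots+f_i)/n_{i+1}$.
Then $|\Phi_l(w)-V_l(\mathbf t)|\le\Lambda(4\eps+\bar f)$.

\smallskip\noindent\emph{Proof of the claim.}
Let $l=0$.
The distances are finite, so the predicates agree.
Asymptotically, the vector of averages at time $n_{i+1}$ is within $\bar f$ of
\[
a_i=\frac1{n_{i+1}}\sum_{h\le i}|u_h|x_h=(1-\lambda_i)a_{i-1}+\lambda_ix_i.
\]
Replacing $\lambda_i$ by $\lambda$ in this recurrence changes $a_i$ asymptotically by at most $\beta/\lambda=\eps$.
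Keeping only the last $N$ terms of the solution changes it by at most $\eps$.
Inside a late block, the averages are within $\lambda_i\le2\eps$ of their values at the end of the block.
This proves the case $l=0$.

For the induction step, a trace $x_{l+1}$ can be chosen independently on each block.
By the definition of the Hausdorff distance, every choice of $x_{l+1}$ is matched by a choice of elements $t_i'\in t_i$ with the same bounds $f_i$, and conversely.
The claim follows.

\smallskip
Let $z$ mark a clock and give a template $E_i$ and a parse for each block.
Let it also repeat the number $V=V_k(t_{E_0}t_{E_1}\cdots)$ at every position.
The relation $R$ of the correct pairs $(w,z)$ is $\omega$-regular.
Let $\A$ run the checker on each block, with each weight $x$ replaced by $V-\Lambda x$.

Let $c_i$ be the cost of the $i$th parse, and define $\bar c$ in the same way as $\bar f$.
Assume that the clock is accurate.
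Inside a late block, the average weight of a run of the checker is within $2C\lambda_i\le4\eps$ of its value at the end of the block.
So
\[
V-\Lambda(\bar c+4\eps)\le\A(w,z)\le V-\Lambda\bar c.
\]
For (i), condition (S) lets us apply the claim with $f_i=\eps|u_i|+c_i$.
This gives $\A(w,z)\le\Phi(w)+5\Lambda\eps$.
For (ii), condition (C) gives parses for which $c_i$ and $f_i$ are both at most $\eps|u_i|$.
This gives $\A(w,z)\ge\Phi(w)-10\Lambda\eps$.
\end{proof}

Accuracy of a clock is not an $\omega$-regular property.
However, the inner aggregator can test it, which gives our main result.

\begin{thm}\label{thm:main}
For every expression $\Phi$ and rational $\eps>0$, one can construct a basic expression $\theta$ such that
\[
\Bigl|\Phi(w)-\sup_z\inf_y\theta(w,z,y)\Bigr|\le\eps\qquad\text{for all }w.
\]
\end{thm}
\begin{proof}
Take $\lambda$, $\beta$, $R$, and $\A$ from Theorem~\ref{thm:clocked}, and consider any clock.
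The infimum of the upper density of a union of infinitely many blocks is $\liminf_i\lambda_i$.
Indeed, the density at the end of a chosen block $i$ is at least $\lambda_i$.
If the blocks are chosen sparsely, the earlier ones contribute a vanishing amount.

Let $x_i$ be the fraction of the first $n_{i+1}$ positions that lie in blocks whose index has the parity of $i$.
Then $\limsup_ix_i$ is the larger of the upper densities of the even blocks and of the odd blocks.
Hence
\[
\Bad(z)=\max\Bigl(0,\ \lambda-\liminf_i\lambda_i,\ \limsup_ix_i-\frac1{2-\lambda}\Bigr)
\]
is the supremum of a basic expression over one trace.

We have $1-x_i=(1-\lambda_i)x_{i-1}$.
If $\lambda_i\to\lambda$, then $x_i\to1/(2-\lambda)$, and so $\Bad(z)=0$.
Such clocks exist.
For any clock, put $\bar x=1/(2-\lambda)+\Bad(z)$.
The same identity gives
\[
\liminf_i(1-\lambda_i)\ge1/\bar x-1\ge1-\lambda-4\Bad(z).
\]
So the clock is accurate whenever $\Bad(z)\le\beta/4$.

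Since $\A$ and $\Phi$ are bounded, there is a constant $C'$ such that $\A(w,z)-C'\Bad(z)\le\Phi(w)$ for every inaccurate clock.
By Theorem~\ref{thm:clocked},
\[
\sup_{z:(w,z)\in R}\bigl(\A(w,z)-C'\Bad(z)\bigr)
\]
is within $\eps$ of $\Phi(w)$.
Both $\A$ and $-\Bad$ are infima of basic expressions.
Pair their two traces into one trace $y$, and express the restriction to $R$ by a predicate.
\end{proof}

Applying the theorem to $-\Phi$ gives the dual normal form $\inf_z\sup_y\theta$.

\section{Expressive Power of a Single Aggregator}\label{sec:one}

An expression is \emph{flat} if it is built from expressions $\sup_z\theta$, with $\theta$ basic, by linear combinations, $\max$, and $\min$.
Flat expressions include all nondeterministic and universal limit-average automata, and all mean-payoff automaton expressions.
We show that they can fail to see the order of long factors, which two aggregators can see.

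\begin{thm}\label{thm:one}
There is an expression $D=\inf_z\sup_y\theta$ on $\{a,b\}^\omega$, with $\theta$ basic, such that $\sup_w|D(w)-\Phi(w)|\ge1/256$ for every flat expression $\Phi$.
\end{thm}
\begin{proof}
Let $z$ range over $(a^+b^+)^\omega$, and call its maximal factors in $a^+b^+$ \emph{segments}.
Let $y\in\{-1,1\}^\omega$ range over the traces that are constant on each segment.
Position $n$ has weight $y_n$ if $z_n=a$, and $-y_n$ otherwise, plus $1$ if $w_n\ne z_n$.
Let $D(w)$ be $\inf_z\sup_y$ of the $\LimSupAvg$ of these weights.
For the best sign, a segment $a^ib^j$ has total weight $|i-j|$ plus its number of mismatches with $w$.
We call this its \emph{price}.
Changing $w$ on a set of upper density $\beta$ changes $D(w)$ by at most $\beta$.

Clearly $D\bigl((a^Lb^L)^\omega\bigr)=0$.
We claim that $D(w)\ge1/128$ for
\[
w=\bigl((a^{3L}b^L)^{16}(a^Lb^{3L})^{16}\bigr)^\omega.
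\]
Every factor of $w$ of length $4L$ contains each letter at least $L$ times.
Call a segment \emph{long} if its length is at least $8L$, and \emph{short} otherwise.
The price of a long segment is thus at least $1/16$ of its length.
The \emph{surplus} of a set of positions is the number of $a$'s minus the number of $b$'s that $w$ has there.
The surplus of any segment is at most twice its price.

The first half of each period has surplus $32L$.
At most $16L$ of this comes from short segments that cross its ends.
The rest comes from short segments inside it and from parts of long segments.
Over all periods, each segment contributes at most $16$ times its price in this way.
So the segments that cover the first $m$ periods have total price at least $mL$.
The period is $128L$, and the claim follows.

Now let $\Phi$ be flat, built from the expressions $\sup_z\theta_1,\dots,\sup_z\theta_m$.
For each $\theta_i$ and each choice of truth values for its predicates, take a B\"uchi automaton for the pairs $(w,z)$ with those truth values.
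For $v\in\{a,b\}^+$, let $\sigma(v)$ record two facts about each pair of states of these automata: whether some annotation of $v$ labels a path between them, and whether some annotation labels such a path through an accepting state.
This is a morphism onto a finite semigroup $S$.
Choose an idempotent $e=\sigma(c)$ in the minimal ideal of $S$.
Then $eSe$ is a group, of some order $g$.
The words $X_0=(ca^Nc)^g$ and $Y_0=(cb^Nc)^g$ both have image $e$.
Put $X=X_0c$ and $Y=Y_0c$, and let
\[
w_1=\bigl((XY)^{64}\bigr)^\omega,\qquad w_2=\bigl((XXXY)^{16}(XYYY)^{16}\bigr)^\omega.
\]
As $N\to\infty$, the words $X$ and $Y$ differ from $a^{|X|}$ and $b^{|X|}$ in a vanishing fraction of positions.
So $D(w_2)-D(w_1)\ge1/128-o(1)$.

It remains to show that $\Phi(w_2)-\Phi(w_1)\to0$.
Fix $i$ and $z$, and take an accepting run on $(w_1,z)$ of the appropriate automaton.
Let $U$ be the set of states that occur infinitely often at the ends of the factors $X_0$, $Y_0$, and $c$.
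Every product of these factors has image $e$.
Hence $c$ can be annotated to lead from any state of $U$ to any state of $U$ through an accepting state.
Likewise, any nonempty prefix of $w_2$ made of whole periods can be annotated to lead from the initial state to any state of $U$.

The periods of $w_1$ and $w_2$ contain the same numbers of factors $X_0$ and $Y_0$.
In each late period, permute these factors, together with their annotations and runs, into the order of $w_2$.
Join them by annotating the factors $c$ anew.
We obtain a pair $(w_2,z')$ with the same truth values as $(w_1,z)$, and with averages that differ by $O(|c|/|X|)$.
The argument is symmetric in $w_1$ and $w_2$.
So each $\sup_z\theta_i$ differs by $o(1)$ on the two words, and hence so does $\Phi$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that, up to any fixed positive error, every alternation of suprema and infima over limit averages and $\omega$-regular predicates reduces to two aggregators, and in general not to one.
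On finite traces, the normal form gives approximate evaluation of each fixed expression in linear time and polylogarithmic memory.

Several questions remain.
We do not know whether the error is necessary on infinite words.
We have not bounded the size of the normal form, and our construction is far too large for practical use.
Finally, the annotation $z$ depends on the whole input.
A version that can be produced online would be a step toward synthesis from specifications with alternating aggregators.

\end{document}
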